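\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sets}{\mathcal{S}}
\newcommand{\und}{\mathbf{u}}
\newcommand{\cl}{\models_{\mathit{cl}}}
\newcommand{\rel}{\mathrel{\unlhd}}
\newcommand{\Gr}{\mathtt{Gr}}
\newcommand{\At}{\mathit{At}}
\newcommand{\goes}{\mathit{goes}}
\newcommand{\ann}{\mathit{ann}}
\newcommand{\bob}{\mathit{bob}}
\newcommand{\Alog}{\mathcal{A}\mathit{log}}

\title{Intensional Sets and Gelfond-Zhang Aggregates:\\ A Short Proof of the Correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
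Cabalar, Fandinno, Fari\~nas del Cerro and Pearce added intensional sets to Answer Set Programming with evaluable functions. They proved that, on the fragment of GZ-theories, their equilibrium semantics yields the same stable models as the Gelfond-Zhang reduct. We give a short, self-contained proof of this theorem, based on two observations. First, the fixpoint condition that defines a coherent interpretation is an ordinary recursion, so such an interpretation is just a pair of nested sets of facts. Second, the reduct of a formula with respect to $T$ can hold only if $T$ satisfies the formula. This replaces the persistence lemma and reduces the case of aggregates to one set inclusion. As in the original proof, the functions occurring in the theory have a predefined meaning. We also fix a convention that the statement needs: a value falling outside the domain is undefined. Theories and sets may be infinite, and aggregates may be nested.
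\end{abstract}

\section{Introduction}

Aggregates are among the most useful constructs of \emph{Answer Set Programming} (ASP), and their recursive use has received several competing semantics. Suppose that Bob goes to a party, and that Ann goes provided that somebody does:
\begin{equation}\label{f:party}
\goes(\bob). \qquad\qquad \goes(\ann) \leftarrow \mathtt{count}\{X : \goes(X)\} \geq 1.
\end{equation}
The second rule adds an element to the very set that it counts. In the language $\Alog$ of \citet{GZ14} this is a \emph{vicious circle}, and the program has no stable model. Their definition uses a \emph{reduct}, which replaces a true aggregate atom by all the true instances of its condition. \citet{CFFP18} reach the same verdict within Equilibrium Logic \citep{Pearce97}. For them, $\{X:\goes(X)\}$ is a term, called an \emph{intensional set}, which is undefined at the world ``here'' unless it has the same elements as at the world ``there''. Their main result (Theorem~1 of that paper) states that the two semantics agree on every \emph{GZ-theory}.

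The original proof relies on three inductive results: persistence of truth from one world to the other, classical behaviour of total interpretations, and a characterisation of the reduct. The last two are inductions on both the rank and the structure of a formula. A lemma on grounding and two arguments by contradiction complete the proof, which takes for granted that the interpretations involved exist and are unique.

In this paper we keep the general plan of comparing satisfaction with the reduct, which goes back to \citet{Ferraris11}, but carry out the comparison in one induction on length. The point is to argue on the side of the reduct, where persistence holds by definition. The extension of a set ``here'' is then visibly contained in its extension ``there'', and the reduct of a true aggregate atom is exactly the assertion of the opposite inclusion. We also observe that the semantics of intensional sets is a recursive definition. This supplies existence and uniqueness, and turns the equilibrium condition into minimality under set inclusion. No earlier result on either semantics is used.

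Section~\ref{sec:background} recalls the logic and Section~\ref{sec:states} describes its interpretations. Section~\ref{sec:gz} states the correspondence, and Section~\ref{sec:conc} discusses related work. The complete proofs are in Appendix~\ref{sec:proofs}.

\section{Background: Equilibrium Logic with Intensional Sets}
\label{sec:background}

The definitions in this section are those of \citet[Sections~3 and~4]{CFFP18}, in condensed form. A signature consists of constructors, evaluable functions and predicates. Let $\D^0$ be the set of ground constructor terms, including the integers, and let $\D^{i+1}$ consist of the elements of $\D^i$ and all sets of tuples over $\D^i$. The \emph{domain} is $\D=\bigcup_i\D^i$, and its sets form $\Sets=\D\setminus\D^0$. The value $\und\notin\D$ means \emph{undefined}. Each $c\in\D$ can be used as a constant, and $\vec c$ always ranges over tuples from $\D$ of the appropriate length.

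Terms and formulas are built as in first-order logic with equality, with $\neg\varphi$ standing for $\varphi\to\bot$. There are two additional kinds of term: \emph{extensional sets} $\{\vec\tau_1,\dots,\vec\tau_m\}$, and \emph{intensional sets} $\{\vec x:\vec\tau(\vec x):\psi(\vec x)\}$, in which $\psi$ is a formula and the variables $\vec x$ are bound. We regard an extensional set as a set-forming function applied to the terms listed in it. An expression without free variables is \emph{closed}.

Some symbols are \emph{predefined}. Each constructor, set-forming function, arithmetic or set operation and aggregate name $g$ comes with a fixed function $\hat g:\D^n\to\D\cup\{\und\}$. Aggregate names are unary and give $\und$ outside $\Sets$. Each of the predicates $p\in\{=,\in,\leq,\geq,<,>,\neq\}$ comes with a fixed relation $\hat p$, the last five being the arithmetic relations on the integers. All other functions and predicates are \emph{user-defined}. A \emph{set of atoms} is a set of expressions $p(\vec c)$ with $p$ user-defined.

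To save cases, we write the closed formulas $\top$, $\alpha\wedge\beta$ and $\forall x\,\alpha(x)$ as $\bigwedge\Phi$, where $\Phi$ is $\emptyset$, $\{\alpha,\beta\}$ and $\{\alpha(c)\mid c\in\D\}$, respectively. We write $\bot$, disjunctions and existential formulas as $\bigvee\Phi$ in the same way.

\begin{definition}[Interpretation and satisfaction]\label{def:sat}
An \emph{interpretation} $\I=\langle\sigma^h,\sigma^t,I^h,I^t\rangle$ consists of sets of atoms $I^h\subseteq I^t$ and maps $\sigma^h,\sigma^t$ from closed terms to $\D\cup\{\und\}$ such that
\begin{equation}\label{f:order}
\sigma^h(\tau)\in\{\sigma^t(\tau),\und\}\quad\text{for every closed term }\tau .
\end{equation}
A tuple is evaluated componentwise, and has value $\und$ if some component does. The worlds are ordered by $h\leq t$. For $w\in\{h,t\}$:
\begin{enumerate}[label=(S\arabic*),leftmargin=35pt,itemsep=0pt]
\item $\I,w\models p(\vec\tau)$ iff $\sigma^w(\vec\tau)$ is a tuple $\vec c$ with $p(\vec c)\in I^w$ (for user-defined $p$) or with $\vec c\in\hat p$ (for predefined $p$);
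\item $\I,w\models\bigwedge\Phi$ (resp.\ $\bigvee\Phi$) iff $\I,w\models\alpha$ for every (resp.\ some) $\alpha\in\Phi$;
\item $\I,w\models\alpha\to\beta$ iff, for each $w'\geq w$, $\I,w'\models\alpha$ implies $\I,w'\models\beta$.\qed
\end{enumerate}
\end{definition}

\begin{definition}[Coherence]\label{def:coh}
An interpretation $\I$ is \emph{coherent} if, at both worlds $w$:
\begin{enumerate}[label=(C\arabic*),leftmargin=35pt,itemsep=0pt]
\item $\sigma^w(c)=c$ for $c\in\D$.
\item If $\sigma^w(\vec\tau)=\und$, then $\sigma^w(g(\vec\tau))=\und$. If $\sigma^w(\vec\tau)=\vec c$, then $\sigma^w(g(\vec\tau))=\sigma^w(g(\vec c))$, and this value is $\hat g(\vec c)$ when $g$ is predefined.
\item For each closed $\tau=\{\vec x:\vec\tau(\vec x):\psi(\vec x)\}$, with \emph{extensions} $E^w=\{\sigma^w(\vec\tau(\vec c))\mid \I,w\models\psi(\vec c)\}$, we have $\sigma^w(\tau)=E^t$ if $E^w=E^t\in\Sets$, and $\sigma^w(\tau)=\und$ otherwise.\qed
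\end{enumerate}
\end{definition}

We have adopted one convention that the original text does not state: \emph{a value falling outside $\D$ is undefined}. It applies to a constructor with a set as argument and, in (C3), to a set of tuples that belongs to no $\D^i$. Some such convention is unavoidable. The extension of $\{x:x:\top\}$ belongs to no $\D^i$, so requiring the term to take that value would leave no coherent interpretation at all. Our choice matches the reduct semantics, in which an aggregate function has no value outside $\Sets$.

\begin{definition}[Equilibrium model]\label{def:eq}
A \emph{model} of a set of formulas $\Gamma$ is a coherent interpretation that satisfies their universal closures at $h$. An interpretation is \emph{total} if $\sigma^h=\sigma^t$ and $I^h=I^t$. A total model of $\Gamma$ is an \emph{equilibrium model} if no non-total model of $\Gamma$ has the same $\sigma^t$ and $I^t$. In that case, $I^t$ is a \emph{stable model} of $\Gamma$.\qed
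\end{definition}

\section{Coherent Interpretations as Pairs of States}
\label{sec:states}

A \emph{functional fact} is an expression $g(\vec c)=d$ with $g$ user-defined and $d\in\D$. A \emph{state} $X$ is a set of atoms, denoted by $\At(X)$, together with a set of functional facts containing at most one fact for each $g(\vec c)$. The \emph{state of world $w$} in an interpretation consists of $I^w$ and the functional facts $g(\vec c)=d$ with $\sigma^w(g(\vec c))=d$. By Definition~\ref{def:sat}, the state of $h$ is contained in that of $t$.

\begin{proposition}\label{prop:states}
For any states $X\subseteq Y$, exactly one coherent interpretation $\I(X,Y)$ has state $X$ at $h$ and state $Y$ at $t$. Its components $\sigma^t$ and $I^t$ depend only on $Y$, and it is total iff $X=Y$.\qed
\end{proposition}

\citet{CFFP18} express (C3) as a fixpoint equation on interpretations, since values of terms and truth of formulas depend on each other. The proposition holds because this dependence always leads to shorter expressions.

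\section{Relation to GZ-aggregates}
\label{sec:gz}

Call a term \emph{rigid} if it contains neither user-defined functions nor intensional sets. A \emph{set name} $\{\vec x:\psi(\vec x)\}$ abbreviates $\{\vec x:\vec x:\psi(\vec x)\}$. \emph{GZ-formulas} are built, using connectives and quantifiers, from atoms with rigid arguments and from \emph{set atoms}
\[
f\{\vec x:\psi(\vec x)\}\rel n .
\]
Here $f$ is an aggregate name, the \emph{condition} $\psi$ is a GZ-formula, $n$ is a rigid term, and $\rel$ is one of $=,\leq,\geq,<,>,\neq$. A \emph{GZ-theory} $\Gamma$ is a set of GZ-formulas, and $\Gr(\Gamma)$ is the set of their instances obtained by replacing free variables with elements of $\D$.

This covers the GZ-theories of \citet{CFFP18} and also allows nested set atoms. User-defined functions may belong to the signature, but do not occur in $\Gamma$. The same restriction is implicit in the original theorem: a set of atoms gives such functions no value, so the reduct is not defined for them, and the original proof assumes their absence.

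By (C1) and (C2), a closed rigid term has the same value at every world of every coherent interpretation. As usual in grounding, we replace it by that value. An atom with an undefined rigid argument is read as $\bot$, and a predefined predicate applied to constants is read as $\top$ or $\bot$. Every closed GZ-formula then has one of the four forms in~\eqref{f:reduct} below.

\begin{definition}[Classical satisfaction]\label{def:cl}
For a set of atoms $T$, the relation $T\cl\varphi$ has the usual clauses for atoms, $\bigwedge$, $\bigvee$ and $\to$. In addition, $T\cl f\{\vec x:\psi(\vec x)\}\rel n$ iff the set $E=\{\vec c\mid T\cl\psi(\vec c)\}$ belongs to $\Sets$, $\hat f(E)\neq\und$ and $\hat f(E)\rel n$.\qed
\end{definition}

For an integer bound $n$, the case defined by \citet{CFFP18}, the comparison forces $\hat f(E)$ to be an integer, as they require.

\begin{definition}[Reduct]\label{def:reduct}
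The \emph{reduct} $\varphi^T$ of a closed GZ-formula is $\bot$ if $T\not\cl\varphi$. Otherwise, it is the possibly infinite propositional formula
\begin{equation}\label{f:reduct}
\varphi^T=
\begin{cases}
p(\vec c) & \text{if $\varphi$ is $p(\vec c)$, with $p$ user-defined},\\
\bigotimes\{\alpha^T\mid\alpha\in\Phi\} & \text{if $\varphi$ is $\bigotimes\Phi$, with $\bigotimes\in\{\bigwedge,\bigvee\}$},\\
\alpha^T\to\beta^T & \text{if $\varphi$ is $\alpha\to\beta$},\\
\bigwedge\{\psi(\vec c)^T\mid T\cl\psi(\vec c)\} & \text{if $\varphi$ is $f\{\vec x:\psi(\vec x)\}\rel n$}.
\end{cases}
\end{equation}
$T$ is a \emph{stable model} of $\Gamma$ if it is a $\subseteq$-minimal model of $\Gr(\Gamma)^T=\{\varphi^T\mid\varphi\in\Gr(\Gamma)\}$.\footnote{Only atoms of $T$ occur in the reduct, so if $T$ is a minimal model then it is the only one. The last line of~\eqref{f:reduct} is originally written as the reduct of the conjunction of the true instances of $\psi$. This is the same formula, because $T$ satisfies that conjunction.}\qed
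\end{definition}

The two worlds of a coherent interpretation correspond to these two definitions.

\begin{proposition}\label{prop:reduct}
Let $\I=\langle\sigma^h,\sigma^t,H,T\rangle$ be coherent and let $\varphi$ be a closed GZ-formula. Then:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $\I,t\models\varphi$ iff $T\cl\varphi$;
\item $\I,h\models\varphi$ iff $H\cl\varphi^T$.\qed
\end{enumerate}
\end{proposition}

\begin{theorem}[\citealp{CFFP18}]\label{thm:gz}
Definitions~\ref{def:eq} and~\ref{def:reduct} assign the same stable models to every GZ-theory.\qed
\end{theorem}

\begin{example}
Take program~\eqref{f:party}, with $T=\{\goes(\ann),\goes(\bob)\}$ and $H=\{\goes(\bob)\}$. In $\I(H,T)$, the set name has extensions $E^h=\{\bob\}$ and $E^t=\{\ann,\bob\}$. It is undefined at $h$, so the body of the rule fails at that world. The reduct of the body is $\goes(\ann)\wedge\goes(\bob)$. Evaluated in $H$, this says precisely that $E^t\subseteq E^h$, and it fails as well. Thus the same set $H$ refutes the stability of $T$ under both definitions.\qed
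\end{example}

\section{Conclusions and Related Work}
\label{sec:conc}

We have derived the correspondence between intensional sets and Gelfond-Zhang aggregates from one recursive definition and one comparison of its clauses with those of the reduct. The argument needs no ranks and no separate lemmas on persistence or grounding. All it uses about an aggregate is that it is a fixed function which is undefined on an undefined argument.

The theorem and the logic are due to \citet{CFFP18}, who build on the partial functions of \citet{Cabalar11}. Theirs is the only earlier proof that we know of, and their appendix states Proposition~\ref{prop:reduct} for their fragment. Our contribution is the shorter proof, including the construction in Proposition~\ref{prop:states}. The reduct comes from \citet{GZ14}. It was extended to arbitrary formulas and nested aggregates by \citet{CFSS19}, who also translate these aggregates into propositional formulas and study them in the logic of Here-and-There.

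For propositional formulas without aggregates, Proposition~\ref{prop:reduct}(ii) and its use to compare the two notions of stability are due to \citet[Propositions~3 and~4 of the arXiv version]{Ferraris11}. The implication~\eqref{f:guard} on which our induction rests is a familiar feature of his reduct. Infinitary reducts, with quantifiers read as conjunctions and disjunctions, were studied by \citet{Truszczynski12}, and infinitary Equilibrium Logic by \citet{HLPV17}. Describing a partial assignment by a set of facts is also standard: see \citet[Section~2]{CFFP18} and \citet{CFSW20}.

In later work, \citet{CFSW20} introduce conditional terms for constraint ASP that become undefined when the two worlds disagree on the condition. \citet{AFG23} present the Gelfond-Zhang semantics of propositional programs through a satisfaction relation on pairs of interpretations. \citet{FH25} and \citet{CFGHP26} also treat aggregates as functions on sets, but their correspondence results concern the semantics of the solvers \textsc{clingo} and, in the former paper, \textsc{dlv}.

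\appendix
\section{Proofs of results}
\label{sec:proofs}

The \emph{length} of a term or formula is its number of symbols in the finite syntax of Section~\ref{sec:background}, with each variable and each constant from $\D$ counted as one symbol. Instantiating a variable does not change the length. Hence the members of $\Phi$ are shorter than $\bigwedge\Phi$ and $\bigvee\Phi$, and $\vec\tau(\vec c)$ and $\psi(\vec c)$ are shorter than $\{\vec x:\vec\tau(\vec x):\psi(\vec x)\}$.

\begin{proof}[Proof of Proposition~\ref{prop:states}]
For user-defined $g$, the state of $w$ prescribes $\sigma^w(g(\vec c))$: it is $d$ if the state contains a fact $g(\vec c)=d$, and $\und$ if there is no such fact. Given $X$ and $Y$, clauses (S1)--(S3) and (C1)--(C3) therefore compute the value of each closed term or formula, at each world, from the values of shorter ones. By recursion, they have exactly one solution.

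This solution satisfies~\eqref{f:order}, and so is an interpretation. Indeed, \eqref{f:order} holds for constants by (C1) and for intensional sets by (C3), and it passes from $\vec\tau$ to $g(\vec\tau)$ by (C2) and $X\subseteq Y$.

The clauses for $t$ mention neither $h$ nor $X$, so $\sigma^t$ and $I^t$ depend only on $Y$. If $X=Y$, copying the values at $t$ to $h$ satisfies the clauses for $h$, so the unique solution is total. Conversely, the two states of a total interpretation are equal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduct}]
A formula that is false in $T$ has reduct $\bot$. Thus, for every closed GZ-formula $\alpha$,
\begin{equation}\label{f:guard}
H\cl\alpha^T\quad\text{implies}\quad T\cl\alpha .
\end{equation}
We prove both claims by induction on the length of $\varphi$. The step for (i) is immediate, because the clauses at $t$ are those of Definition~\ref{def:cl}: implication is classical at the last world, and a set name denotes its extension if this is in $\Sets$ and is undefined otherwise. For (ii), we follow the four lines of~\eqref{f:reduct}.

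\smallskip\noindent
\emph{Case $p(\vec c)$.} Since $H\subseteq T$, both sides say that $p(\vec c)\in H$.

\smallskip\noindent
\emph{Case $\bigotimes\Phi$.} By induction, $\I,h\models\varphi$ iff $H\cl\bigotimes\{\alpha^T\mid\alpha\in\Phi\}$. The latter implies $T\cl\varphi$ by~\eqref{f:guard}, so it is equivalent to $H\cl\varphi^T$.

\smallskip\noindent
\emph{Case $\alpha\to\beta$.} By induction, the requirements of (S3) for $w'=t$ and $w'=h$ are $T\cl\varphi$ and $H\cl\alpha^T\to\beta^T$. Together they say that $H\cl\varphi^T$.

\smallskip\noindent
\emph{Case $f\{\vec x:\psi(\vec x)\}\rel n$.} By induction and~\eqref{f:guard}, the extensions of the set name satisfy
\[
E^h=\{\vec c\mid H\cl\psi(\vec c)^T\}\ \subseteq\ \{\vec c\mid T\cl\psi(\vec c)\}=E^t .
\]
If they are equal, (C3) gives the set name the same value at both worlds, so $\varphi$ has the same truth value at both. Otherwise, the set name is undefined at $h$ and $\I,h\not\models\varphi$. Hence, by (i), $\I,h\models\varphi$ iff $T\cl\varphi$ and $E^t\subseteq E^h$. By the last line of~\eqref{f:reduct}, this says that $H\cl\varphi^T$.
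\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gz}]
By Proposition~\ref{prop:states}, the total coherent interpretations are the $\I(Y,Y)$, and the non-total ones with the same $\sigma^t$ and $I^t$ are the $\I(X,Y)$ with $X\subsetneq Y$. Fix a set of atoms $T$ and let $Y$ be any state with $\At(Y)=T$. For $X\subseteq Y$, clause (S2) and Proposition~\ref{prop:reduct}(ii) give
\[
\I(X,Y)\text{ is a model of }\Gamma\quad\text{iff}\quad \At(X)\cl\Gr(\Gamma)^T .
\]
So $\I(Y,Y)$ is an equilibrium model iff $Y$ is $\subseteq$-minimal among the states whose atoms satisfy $\Gr(\Gamma)^T$. Deleting functional facts does not change the atoms of a state. Hence this happens iff $Y=T$ and $T$ is a minimal model of $\Gr(\Gamma)^T$.
\end{proof}

\end{document}
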